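# Near-Optimal Revision of Recursive Logic Programs by Small Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

The first answer that Prolog returns depends on the order of its rules. Greiner proved that the most accurate order cannot be approximated efficiently unless $P=NP$. We show that its *error* can nevertheless be nearly matched when the training examples come with derivations.

Let T be a pure $n$-rule program, possibly recursive, run under a step budget. Suppose each training query is labeled with an answer and at most $Z$ acceptable derivations of it. Let OPT be the number of training queries on which the best re-ordering by $K$ rule moves fails to return that answer by an acceptable derivation. For fixed $Z$ and $\epsilon>0$, a randomized polynomial-time algorithm finds a *patch* of $(K\log n)^{O(1)}$ bits that gives at most $(1+\epsilon)\mathrm{OPT}$ wrong answers. The patch is not a re-ordering: it steers a beam search over the unchanged program. The labels may be arbitrarily noisy, and neither the factor nor the patch size depends on the length or number of possible derivations.

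We obtain corresponding distribution-free and on-line guarantees. With full execution traces in place of derivations, they extend to impure programs, to re-ordering antecedents, and to deleting rules or adding them from a given pool. Assuming local pseudorandom generators, the exponent must grow with $Z$ and $1/\epsilon$, and derivations alone do not suffice for impure programs or for re-ordering antecedents.

**Keywords:** Theory Revision, Inductive Logic Programming, Agnostic Learning, Approximation Schemes

## 1 Introduction

Theory revision rests on the hope that a nearly correct program is cheap to repair. Greiner [9] examined this hope for programs whose behavior depends on the order of their rules. Few examples suffice to identify the best order, but finding it is intractable, even approximately. His positive computational result for re-ordering is exhaustive search over a constant number of moves.

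Those lower bounds concern algorithms that must output a re-ordering. The owner of a faulty program usually wants something less specific: a small change, found quickly from imperfect examples, that works about as well as the best re-ordering would. This paper gives conditions under which such a change can always be found.

There are three obstacles. A query may have exponentially many derivations, so we cannot list the candidate answers. One bad example passes through many choice points, so learning the choices separately can multiply its damage by the length of a derivation. Finally, the change should be small when the number $K$ of misplaced rules is small, although one move can reverse $n-1$ pairs of rules.

Our main result (Theorem 1) overcomes all three for pure programs, provided each example lists a bounded number of acceptable derivations. It loses only a factor $1+\epsilon$ in error, and produces a patch of size polynomial in $K$ and $\log n$. The degree of the polynomial is large, and we make no claim of practicality.

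Section 2 defines the task, and Section 3 shows that small patches generalize. Section 4 presents the algorithm and the lower bounds that account for its hypotheses. The appendix contains the complete proofs.

### 1.1 Other Uses of Patching

**Anytime revision.** Greiner suggests using revision to keep a usable program available while examples arrive. Theorem 2 does this without knowing $K$ and without any statistical assumption.

**Parsers and planners.** If the answer is a parse tree or a plan that records the rules used, the answer is its own derivation. Our results then need nothing beyond ordinary labeled queries.

**Termination.** The initial program may loop. A patch competes with every re-ordering under the step budget, including those that cure the looping.

### 1.2 Related Research

The hardness of revision within a prescribed syntactic class is studied in [9, 10, 1]. ("Patching" in [1] means editing designated components, and differs from our use.) Goldsmith et al. [7] give noise-free query algorithms for propositional classes whose cost is polynomial in the revision distance and logarithmic in the number of variables. We adopt that standard of efficiency. That a change of representation can remove NP-hardness goes back to Pitt and Valiant [15].

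When each query involves a single choice among rules, our task is the *sleeping experts* problem with a ranking benchmark [13]. Competing exactly is as hard as learning DNF [12]. With $A$ available actions, Emamjomeh-Zadeh et al. [6] obtain ratio $O(\log A)$ when one action is correct and $O(A^2)$ when two are, with additive terms $O(n^2)$ and $O(n^4)$. Their use of constant-size subproblems is the closest precursor of our "contests". Results of this kind do not give ours. Treating derivations as actions produces exponentially many actions, and the additive terms depend on $n$ rather than on the distance to the initial theory.

Error compounding over long sequences is central in imitation learning. For misspecified stochastic policies, Rohatgi et al. [16] prove that step-by-step training objectives lose a factor linear in the horizon. They also show, under a cryptographic assumption, that efficient algorithms for linear models must lose a factor growing with the horizon. For the deterministic policies given by rule orders, we lose only $1+\epsilon$.

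Several of our tools are borrowed. Perceptron updates made when the correct derivation leaves a beam are due to Collins and Roark [3]. Polynomial approximation and polynomial kernels are standard in agnostic learning [11, 17]. Our lower bounds follow the method of Daniely and Vardi [4] and reuse gadgets from [9].

## 2 Framework

### 2.1 Pure Theories and First Answers

A *pure theory* T is a list of $n\ge2$ definite clauses. Recursion and function symbols are allowed. Each query $q$ has an SLD tree, formed by always resolving the leftmost atom. A *refutation*, or successful derivation, is a branch ending in the empty goal, written as the sequence of rules it uses. Re-ordering the rules changes only the order in which this tree is searched.

Fix a *budget* $\tau$, given in unary. A theory visits at most $\tau$ nodes, depth first. It returns the answer computed by the first refutation it meets, returns `No` if it exhausts the tree, and otherwise times out. Answers are compared up to renaming. Terms are stored with sharing, so each step takes polynomial time.

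Let $\Upsilon_K(\mathrm T)$ be the set of theories obtained by at most $K$ moves of a single rule. Thus $\Upsilon_n(\mathrm T)$ contains every ordering, and we assume $1\le K\le n$.

### 2.2 Explained Queries and Patches

A *$Z$-explained query* is a triple $\langle q,a,G\rangle$, where $a$ is the intended answer and $G$ is a set of at most $Z$ refutations of $q$ that compute $a$. The set may be empty, and different examples may contradict one another.

A theory *misses* the example unless it returns $a$ within the budget and, when $a\ne$ `No`, does so by a refutation in $G$. The explanation is *complete* if $G$ contains every refutation computing $a$. A miss is then just a failure to return the right answer, as in [9], with time-outs counted as failures.

A *patch* $\Pi$ is a bit string read by one fixed interpreter, described in Appendix A.3. The patched program $\mathrm T\oplus\Pi$ is deterministic. For fixed $Z$ and $\epsilon$ it answers $q$ in time polynomial in $|\mathrm T|$, $|q|$, $\tau$ and $|\Pi|$.

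As an example, let $\mathrm T_{bit}$ be

```
bits([], []).
bits([I|Is], [X|Xs]) :- bit(I,X), bits(Is,Xs).
bit(i,0).   bit(i,1).                  for i = 1,...,N
```

A query listing $k$ indices has $2^k$ answers, each with one refutation. Suppose a sample contains the $N$ queries `bits([i],X)`, each labeled `[0]`, and two copies of `bits([1,...,N],X)`, labeled with all ones. The initial order makes two errors. A majority vote at each choice point reverses every pair of facts and makes $N$ errors.

### 2.3 Extensions

Section 4.3 allows *impure* theories, which may use `!` and `not(·)`, together with a finite pool of candidate rules. An *edit* moves a rule, moves an antecedent within its rule, deletes a rule, or inserts an unused rule from the pool.

The *trace* of a run records its choices, including those on failed branches. Whenever the interpreter needs the next rule for a call, the trace names that rule or says that none remains. Whenever it needs the next antecedent of a clause, the trace names that antecedent. A *traced query* is labeled with an answer and a trace. A theory misses it unless it reproduces both within $\tau$ steps.

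## 3 Sample Complexity

Suppose examples are drawn independently from an arbitrary distribution. Let $\mathrm{opt}_K$ be the least probability of a miss over $\Upsilon_K(\mathrm T)$. Let $\mathrm{OPT}_K(S)$ be the least number of misses on a sample $S$. The usual counting argument reduces learning to finding a short patch for $S$.

**Observation 1** *Let $0<\epsilon\le1$, and let*
$$|S|\ \ge\ \frac{9}{2\alpha^2}\Big((b+2)\ln2+\ln\frac1\delta\Big).$$
*With probability at least $1-\delta$, every patch of at most $b$ bits that makes at most $(1+\epsilon)\mathrm{OPT}_K(S)$ errors on $S$ has error probability at most $(1+\epsilon)\mathrm{opt}_K+\alpha$.*

From now on $Z$ and $1/\epsilon$ are positive integers. Table 1 collects our parameters. For fixed $Z$ and $\epsilon$, we have $B(K)=O((K\log n)^{4m})$, with exponent $m=\tilde O(\sqrt{Z/\epsilon})$.

| Symbol | Value | Role |
|---|---|---|
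| $d$ | $8(Z+1)/\epsilon$ | bound on the beam width |
| $m$ | $2\lceil\sqrt d\,\rceil\lceil\log_2 d\rceil$ | degree of the scores |
| $\lambda$ | $\lceil\log_2 n\rceil+1$ | number of dyadic scales |
| $\kappa$ | $\epsilon/16$ | slack |
| $B(K)$ | $16d^4(m+1)\big(12\lambda d(1+3K\lambda)\big)^{2m}$ | cost of $K$ moves |

*Table 1: Definitions and Notation*

## 4 Computational Complexity

### 4.1 Ordering of Rules

Explanations do not make the best re-ordering easy to find.

**Observation 2** *For pure, non-recursive theories with complete 1-explained queries, minimizing the number of errors over all rule orders is at least as hard to approximate as minimum directed feedback vertex set.*

It is therefore NP-hard within a factor 1.36 [5], and hard within every constant under the Unique Games Conjecture [18]. A recent preprint [14] reports NP-hardness for every constant. A short patch escapes these bounds.

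**Theorem 1** *Fix $Z$ and $\epsilon$. There is a randomized polynomial-time algorithm that takes a pure $n$-rule theory* T, *a budget $\tau$, a number $K$, and a sample $S$ of $Z$-explained queries, and returns a patch $\Pi$ of $O(B(K)\log n)$ bits. With probability at least $1/2$, the program $\mathrm T\oplus\Pi$ gives at most*
$$(1+\epsilon)\,\mathrm{OPT}_K(S)$$
*wrong answers on $S$.*

The size bound is independent of $S$ and $\tau$, and the running time is polynomial even for $K=n$. Repeating the algorithm and keeping the best patch makes the failure probability exponentially small. Observation 1 then gives:

**Corollary 1** *Fix $Z$ and $\epsilon$, and let* T *be pure. For every distribution over $Z$-explained queries, $O\big((B(K)\log n+\log(1/\delta))/\alpha^2\big)$ examples suffice to find, in polynomial time and with probability $1-\delta$, a patch with error probability at most $(1+\epsilon)\mathrm{opt}_K+\alpha$.*

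With complete explanations, the accuracy is thus within $\epsilon+\alpha$ of optimal. The accuracy *ratio* studied in [9] can be made arbitrarily close to 1 when the optimal accuracy is at least a fixed positive constant. We promise no such ratio when it tends to zero.

The same method works on-line. In each round the reviser sees $q$, gives an answer, and then receives $a$ and $G$.

**Theorem 2** *Given a pure theory* T *and $\tau,Z,\epsilon$, a randomized on-line reviser achieves the following on every sequence of $Z$-explained queries, simultaneously for all $K$ and all $\mathrm T'\in\Upsilon_K(\mathrm T)$:*
$$E[\text{wrong answers}]\ \le\ (1+\epsilon)\cdot(\text{misses of }\mathrm T')+B(K).$$
*Each round takes time polynomial in $|\mathrm T|$, $\tau$, $Z$, $1/\epsilon$ and the size of the examples seen so far.*

**Proof (sketch of Theorems 1 and 2):** We keep a beam of partial derivations. Whenever it has at least $d$ members, we hold a *contest* among $d$ of them and discard the one with the lowest score. Scores are relative to the contest and sum to 1, so the loser scores at most $1/d$.

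Every rule order is represented by a parameter vector whose scores are nonnegative and are concentrated on the contestant that Prolog would reach first. If an acceptable refutation is lost, the single contest that removed it therefore separates our scores from those of every order that would have found it. We update only these at most $Z$ contests and the final one. A bad example can thus cost only one unit of progress, however long its derivations are, while a good example that we get wrong earns nearly one unit.

An order $K$ moves from T has a parameter vector of norm $(K\log n)^{O(m)}$. This bounds the number of updates needed, and the list of updates is the patch. □

**Limits.** Lower bounds against arbitrary output programs need an average-case assumption. We use Daniely and Vardi's formulation [4] of Goldreich's generator [8].

**Assumption 1** *For every $r>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $x\in\{0,1\}^N$ uniformly, and draw $N^r$ independent uniform $k$-tuples $e$ of distinct indices. No randomized polynomial-time algorithm distinguishes, with advantage above $1/3$, the pairs $(e,P(x_e))$ from the same tuples paired with independent fair bits.*

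A *reviser* below is any polynomial-time algorithm that outputs any polynomial-time predictor. It *achieves* an error bound if it does so with probability at least $1/2$ on every distribution of the stated kind.

**Theorem 3** *Under Assumption 1, for every integer $c\ge1$ there are constants $\epsilon>0$ and $Z$ such that no reviser using at most $n^c$ examples achieves:*

*(a) error $\mathrm{opt}_n+\epsilon$ for pure theories with complete 1-explained queries;*

*(b) error $0.49$ for pure theories with complete $Z$-explained queries, even when some rule order is perfect;*

*(c) error $0.49$ for impure theories, even when some rule order is perfect and each answer has only one possible refutation, which is supplied. (A call to `not` counts as one step.)*

By (a) and (b), the exponent in Corollary 1 cannot be independent of $\epsilon$ or of $Z$. By (c), purity cannot be dropped.

### 4.2 Ordering of Antecedents

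In [9], ordering antecedents is as hard as ordering rules, by parallel proofs. Here the two tasks separate. A *proof tree* records the rule used for every subgoal, but not the order in which the subgoals were solved. When only rules are re-ordered, it carries the same information as a refutation.

**Theorem 4** *Under Assumption 1, for every integer $c\ge1$, no reviser using at most $n^c$ examples achieves error $0.49$ for pure theories in which some order of the antecedents is perfect. This holds even if each rule has at most two antecedents, each query has two answers, each answer has one proof tree, and that tree is supplied.*

**Proof (sketch):** The query describes a decision tree. The antecedent order determines which leaf is visited first, and that leaf binds the answer. The proof tree contains all the leaves, so it does not reveal which came first. □

### 4.3 Adding or Deleting Clauses

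In Theorems 3(c) and 4, the decisive choices are missing from the explanation. Once they are recorded, all four of Greiner's transformations can be handled together.

**Theorem 5** *Let* T *be any theory, pure or impure, with a finite pool of candidate rules. Let $n$ be one more than the total number of rules and antecedents in* T *and the pool. Theorems 1 and 2 and Corollary 1 hold for traced queries, with $Z=1$ and with $\Upsilon_K(\mathrm T)$ replaced by the theories reachable by at most $K$ edits.*

The benchmark here is the number of examples whose *trace and answer* the best revision fails to reproduce. We do not settle whether derivations alone suffice for adding or deleting rules in pure theories.

## 5 Contributions

For pure programs with boundedly many acceptable derivations per example, the barrier to near-optimal error comes from requiring the output to be a re-ordering. A patch whose size is polynomial in the number of misplaced rules, and polylogarithmic in the size of the program, can be found efficiently and comes within $1+\epsilon$ of the best re-ordering. This holds for arbitrary recursion and arbitrary noise. Table 2 summarizes the results.

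| Theory | Explanation | Order rules | Order antecedents | Add or delete rules |
|---|---|---|---|---|
| Pure | at most $Z$ proof trees | $1+\epsilon$ | hard | not settled here |
| Impure | at most $Z$ proof trees | hard | hard | hard |
| Either | trace | $1+\epsilon$ | $1+\epsilon$ | $1+\epsilon$ |

*Table 2: Summary of Results. "$1+\epsilon$" means an approximation scheme with patches of $(K\log n)^{O(1)}$ bits, for fixed $Z$ and $\epsilon$. "Hard" means that, under Assumption 1, no polynomial-time reviser with a fixed polynomial sample bound exists, even when a perfect revision does.*

## A Proofs

### A.1 Choice Trees

A *choice tree* over the items $1,\dots,n$ is a finite rooted tree. The edges leaving each internal node carry distinct items, and each leaf carries an answer. An ordering $\pi$ of the items selects a leaf, $\mathrm{leaf}(\pi)$, by always following the edge whose item comes first.

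Number the rules of a pure theory T in their initial order. Call a node of the SLD tree of $q$ *dead* if its subtree has at most $\tau$ nodes and contains no refutation. This property does not depend on the rule order, and can be tested by visiting at most $\tau+1$ nodes.

If the root is dead, the choice tree of $q$ is a single leaf with answer `No`. Otherwise delete all dead nodes and all nodes deeper than $\tau$. Leaves that are refutations carry their computed answers. Other leaves carry a symbol $\bot$ that is never correct. The children of a node can be computed in polynomial time.

When $a=$ `No`, we take $G$ to consist of the root.

**Lemma 1** *If the theory ordered by $\pi$ does not miss $\langle q,a,G\rangle$, then $\mathrm{leaf}(\pi)$ belongs to $G$ and carries the answer $a$.*

**Proof:** If the theory returns `No`, the root is dead. Otherwise it finds a refutation $y\in G$ within its budget. No node on the path to $y$ is deleted. Every sibling tried before a node of this path was searched exhaustively, without success and within the budget, and so is dead. Hence $\mathrm{leaf}(\pi)=y$. □

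An *antichain* is a set of nodes none of which is a proper ancestor of another. If $u,v$ are distinct members, their paths part at some node. Write $i_{uv}$ for the item leading toward $u$ there, and $i_{vu}$ for the item leading toward $v$.

Say that $u$ precedes $v$ if $\pi$ puts $i_{uv}$ before $i_{vu}$. This is the depth-first order, so it is linear. The *rank* of $u$ is the number of members preceding it. A member that lies on the path to $\mathrm{leaf}(\pi)$ has rank 0.

### A.2 Scores

All norms are Euclidean, and $[\cdot]$ denotes an indicator.

**Lemma 2** *There are explicit vectors $\phi(i,j)$, for $i\ne j$, with $\|\phi(i,j)\|\le2\lambda$, such that every ordering $\pi$ obtained by at most $K$ moves has a vector $\omega_\pi$ satisfying*
$$\langle\omega_\pi,\phi(i,j)\rangle=[\pi\text{ puts }i\text{ before }j],\qquad \|\omega_\pi\|\le1+3K\lambda .$$

**Proof:** Consider the dyadic subintervals of $\{1,\dots,2^{\lambda-1}\}$. Each item lies in $\lambda$ of them, and each interval is a disjoint union of at most $2\lambda$ of them. Take orthonormal vectors $e_0$, $e_{i,I}$ for each item $i$ and dyadic interval $I$, and $f_{i,j}$ for each ordered pair. Put
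$$\phi(i,j)=[i<j]\,e_0+\sum_{I\ni j}e_{i,I}-\sum_{I\ni i}e_{j,I}+f_{i,j}.$$
Its squared norm is at most $2\lambda+2\le4\lambda^2$.

Let $M$ be the set of moved items, and let $\Delta(i,j)=[\pi\text{ puts }i\text{ before }j]-[i<j]$. Then $\Delta$ is antisymmetric, and vanishes when $i,j\notin M$.

Fix $i\in M$. The unmoved items before $i$ form an initial segment of the unmoved items, both in $\pi$ and in the initial order. So there are an interval $J_i$, possibly empty, and a sign $\sigma_i$ such that $\Delta(i,j)=\sigma_i[j\in J_i]$ for all $j\notin M$.

Give $\omega_\pi$ the following coefficients, and zero elsewhere:

- $1$ on $e_0$;
- $\sigma_i$ on $e_{i,I}$, for $i\in M$ and each of the at most $2\lambda$ intervals $I$ in a dyadic partition of $J_i$;
- $\Delta(i,j)-\sigma_i[j\in J_i]+\sigma_j[i\in J_j]$ on $f_{i,j}$, for distinct $i,j\in M$.

Whether neither, one or both of $i,j$ lie in $M$, the inner product is $[i<j]+\Delta(i,j)$. Also $\|\omega_\pi\|^2\le1+2K\lambda+9K^2\le(1+3K\lambda)^2$. □

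**Lemma 3** *For $1\le s\le d$ there is a nonnegative polynomial $p_s$ of degree $m$ with*
$$\sum_{r=0}^{s-1}p_s(r)=1,\qquad p_s(0)\ge1-\frac1d .$$
*Its coefficients are rational, and their absolute values sum to at most $6^m$.*

**Proof:** Let $\Gamma$ be the Chebyshev polynomial of degree $h=\lceil\sqrt d\,\rceil$. It satisfies $|\Gamma|\le1$ on $[-1,1]$ and $\Gamma(1+z)\ge1+h^2z$ for $z\ge0$. Put
$$f(r)=\Gamma\Big(1+\frac{1-r}{d}\Big)^{2\lceil\log_2d\rceil},\qquad p_s=\frac{f}{f(0)+\dots+f(s-1)} .$$
Since $\Gamma(1+1/d)\ge2$, we have $f(0)\ge d^2$, while $0\le f(r)\le1$ for $1\le r\le d$. Hence $p_s(0)\ge d^2/(d^2+d)\ge1-1/d$.

By the Chebyshev recurrence, the absolute coefficients of $\Gamma$ sum to at most $3^h$. Those of its linear argument sum to at most 2. So those of $f$ sum to at most $6^m$, and the denominator of $p_s$ is at least 1. □

Write $p_s(r)=\sum_j c_{s,j}r^j$. For an antichain $C$ of size $s\le d$ and a node $u\in C$, define
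$$\rho(C,u)=\sum_{v\in C\setminus\{u\}}\phi(i_{vu},i_{uv}),\qquad \Psi(C,u)=\bigoplus_{j=0}^m c_{s,j}\,\rho(C,u)^{\otimes j},$$
$$\Phi(C,u)=\Psi(C,u)-\frac1s\sum_{v\in C}\Psi(C,v),\qquad \mathrm{sc}_W(C,u)=\frac1s+\langle W,\Phi(C,u)\rangle .$$
Since $\|\rho\|\le2\lambda d$, we have $\|\Phi\|\le R$, where $R=2(12\lambda d)^m$. For **every** vector $W$,
$$\sum_{u\in C}\mathrm{sc}_W(C,u)=1.\tag{1}$$

Let $W_\pi=\bigoplus_{j=0}^m\omega_\pi^{\otimes j}$. By Lemma 2, $\langle\omega_\pi,\rho(C,u)\rangle$ is the rank of $u$, so $\langle W_\pi,\Psi(C,u)\rangle$ is $p_s$ evaluated at that rank. The ranks are $0,\dots,s-1$, so these values average to $1/s$. Therefore
$$\mathrm{sc}_{W_\pi}(C,u)=p_s(\text{rank of }u).\tag{2}$$

The initial order has the vector $W_0=\bigoplus_j e_0^{\otimes j}$. Subtracting it from $W_\pi$ only sets some coordinates to zero, so
$$\|W_\pi-W_0\|^2\le\|W_\pi\|^2\le(m+1)(1+3K\lambda)^{2m}.$$
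Fix the step size $\eta=\kappa/(2dR)^2$. Since $1/\kappa\le d$, the definition of $B(K)$ gives
$$\|W_\pi-W_0\|^2\le\eta\kappa\,B(K).\tag{3}$$

### A.3 The Patched Program

Given a vector $W$ and an integer $\xi\in\{1,\dots,1/\kappa\}$, the interpreter answers a query as follows. All ties and free choices are resolved by a fixed rule.

1. **Search.** Start with a beam containing the root of the choice tree. While the beam contains internal nodes, replace all of them by their children and then prune. To prune, as long as the beam has at least $d$ nodes, take $d$ of them as a set $C$ and discard a node $u$ minimizing $\mathrm{sc}_W(C,u)$. Call $(C,u)$ an *elimination*.

2. **Weigh.** Let $L$ be the final beam. Normalize the positive parts of the scores $\mathrm{sc}_W(L,u)$ to sum to 1. Let $w(a)$ be the total weight of the leaves in $L$ with answer $a$.

3. **Answer.** Let $t(a)$ be $1-(1+\epsilon)(1-w(a)-4\kappa)$, clipped to $[0,1]$. Allot $\lfloor t(a)/\kappa\rfloor$ of the values of $\xi$ to the answer $a$, and allot any remaining values to an answer in $L$. Return the answer to which $\xi$ is allotted.

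The beam is always an antichain. There are at most $\tau$ rounds, each with at most $dn$ nodes, and $1\le|L|<d$. Every leaf outside $L$ lies at or below exactly one eliminated node. By (1), every elimination has score at most $1/d$, and the positive parts in Step 2 sum to at least 1.

Step 3 requires $\sum_a t(a)\le1$. Before clipping, $t(a)$ is at most $(1+\epsilon)w(a)-\epsilon/2$, so $t(a)=0$ for answers outside $L$. If two or more values are positive, their sum is at most $(1+\epsilon)-\epsilon=1$. If only one is positive, clipping suffices.

**Updates.** Given an example $\langle q,a,G\rangle$, let $\mu$ be the fraction of values of $\xi$ that yield a wrong answer. Call the example *settled* if $w(a)\ge1-4\kappa$. In that case $t(a)=1$ and $\mu=0$.

For an unsettled example, define two sets:

- $F$, the leaves of $L$ that have positive score and an answer other than $a$;
- $D$, the eliminations $(C,u)$ for which $u$ lies on the path to a member of $G$.

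Eliminated nodes form an antichain, so $|D|\le Z$. The update replaces $W$ by $W-\eta g$, where
$$g=\sum_{u\in F}\Phi(L,u)-\sum_{(C,u)\in D}\Phi(C,u).$$
There are at most $d+Z\le2d$ terms, so $\|g\|\le2dR$.

**Representation.** A patch consists of $Z$, $\epsilon$, $\xi$ and the list of signed terms added to $W_0$. A term $\Phi(C,u)$ is determined by the items $i_{vv'}$ for $v,v'\in C$ and the position of $u$, and so takes $O(d^2\log n)$ bits. Tensors are never formed, because
$$\langle\Psi(C,u),\Psi(C',u')\rangle=\sum_j c_{|C|,j}\,c_{|C'|,j}\,\langle\rho(C,u),\rho(C',u')\rangle^j,$$
and the contribution of $W_0$ is given by (2). All scores can thus be computed exactly, in time polynomial in $d$, $\log n$ and the length of the list.

### A.4 The Upper Bounds

**Lemma 4 (Progress)** *Consider an example that is unsettled for $W$, and any ordering $\pi$. Let $\chi=1$ if $\pi$ misses the example, and $\chi=0$ otherwise. Then*
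$$\|W-W_\pi\|^2-\|W-\eta g-W_\pi\|^2\ \ge\ 2\eta\Big(\frac{\mu}{1+\epsilon}-\chi\Big)+\eta\kappa .$$

**Proof:** Hold $L$, $F$ and $D$ fixed at their values under $W$. The affine function
$$\ell(V)=\sum_{u\in F}\mathrm{sc}_V(L,u)-\sum_{(C,u)\in D}\mathrm{sc}_V(C,u)$$
has gradient $g$. Put $z=1-w(a)$, so that $z>4\kappa$.

At $V=W$, the first sum is $z$ times a normalizing constant that is at least 1. Each term of the second sum is at most $1/d$. So $\ell(W)\ge z-Z/d$.

We claim that $\ell(W_\pi)\le\chi+1/d$. By (2), all scores under $W_\pi$ are nonnegative, so the first sum is at most 1 and the second is at least 0. This proves the claim if $\chi=1$. If $\chi=0$, Lemma 1 says that $y=\mathrm{leaf}(\pi)$ lies in $G$ and has answer $a$. There are two cases.

- If $y\in L$, then $y$ has rank 0 in $L$ and $y\notin F$. The first sum is then at most $1/d$.
- If $y\notin L$, some elimination $(C,u)\in D$ has $u$ on the path to $y$. This node has rank 0 in $C$, so the second sum is at least $1-1/d$.

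This proves the claim. Since $(Z+1)/d=2\kappa$,
$$\langle g,W-W_\pi\rangle=\ell(W)-\ell(W_\pi)\ge z-2\kappa-\chi .$$
By Step 3,
$$\mu\le1-t(a)+\kappa\le(1+\epsilon)(z-4\kappa)+\kappa\le(1+\epsilon)(z-3\kappa).$$
Hence $\langle g,W-W_\pi\rangle\ge\mu/(1+\epsilon)-\chi+\kappa$. The left side of the lemma equals $2\eta\langle g,W-W_\pi\rangle-\eta^2\|g\|^2$, and $\eta^2\|g\|^2\le\eta\kappa$. □

**Proof of Theorem 1:** Start from $W_0$. In each step, choose uniformly among the examples of $S$ that are currently unsettled, and update on it. Stop after $2B(K)$ steps, or earlier if all examples are settled. Among all vectors visited and all values of $\xi$, return the pair with fewest errors on $S$. The patch has at most $4dB(K)$ terms, and the time is polynomial for fixed $Z$ and $\epsilon$.

Let $\pi$ attain $\mathrm{OPT}_K(S)$. Call $W$ *good* if $\sum_S\mu\le(1+\epsilon)\mathrm{OPT}_K(S)$. For a good $W$, averaging shows that some $\xi$ meets the bound of the theorem.

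Suppose $W$ is not good. Settled examples have $\mu=0$, so unsettled examples exist and the sum of $\mu/(1+\epsilon)-\chi$ over them is positive. By Lemma 4, the next step decreases $\|W-W_\pi\|^2$ by at least $\eta\kappa$ in conditional expectation.

Let $X$ be the number of steps taken before a good vector is first reached, or $2B(K)$ if none is reached. Squared distances are nonnegative, so summing the decreases and using (3) gives $E[X]\le B(K)$. By Markov's inequality, a good vector is reached with probability at least $1/2$. □ (Theorem 1)

**Proof of Theorem 2:** Start from $W_0$, draw a fresh uniform $\xi$ in each round, and update on every unsettled example. The vectors do not depend on these draws, and the expected number of wrong answers is $\sum\mu$.

Let $\pi$ be the order of $\mathrm T'$. Summing Lemma 4 over the unsettled rounds and using (3) gives
$$\frac{1}{1+\epsilon}\sum\mu\ \le\ (\text{misses of }\mathrm T')+\frac{\kappa B(K)}2 ,$$
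which implies the stated bound. The algorithm never uses $K$. Its running time was bounded in A.3. □ (Theorem 2)

**Proof of Theorem 5:** The items are the rules of T, a marker `stop`, the rules of the pool, and all antecedent occurrences. Initially they are in that order, with the antecedents of each rule in their written order. Deleting a rule moves it behind `stop`, and inserting one moves it in front. Each edit is therefore one move.

Run Prolog with the ordering left unspecified. When it needs the next rule for a call, it asks which comes first among `stop` and the untried rules whose heads unify with the call. The reply `stop` means that no rule remains. When it needs the next antecedent, it asks which of the clause's remaining antecedents comes first. Cut and negation are executed as usual, and each question counts as a step.

The sequences of replies form a choice tree of depth at most $\tau$. Its leaves carry the answers returned, or $\bot$ on a time-out. Children are computable in polynomial time, and $\mathrm{leaf}(\pi)$ is the trace of the corresponding theory. Lemma 1 thus holds with $G$ consisting of the supplied trace. The remaining arguments use no other property of the programs. □ (Theorem 5)

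**Proof of Observation 1:** There are fewer than $2^{b+1}$ patches of at most $b$ bits. Apply Hoeffding's inequality to their error rates and to the miss rate of one optimal theory. With probability at least $1-2^{b+2}e^{-2|S|\alpha^2/9}\ge1-\delta$, all these rates are within $\alpha/3$ of their expectations. The error of a patch as described is then at most
$$(1+\epsilon)(\mathrm{opt}_K+\alpha/3)+\alpha/3\le(1+\epsilon)\mathrm{opt}_K+\alpha. \qquad\square$$

### A.5 The Lower Bounds

**Proof of Observation 2:** Given a loopless digraph, include a rule `q(X,v) :- near(X,v)` for each vertex $v$. Include a fact `near(u,v)` whenever $u=v$ or $(u,v)$ is an arc. For each vertex $u$, label the query `q(u,Y)` with the answer $Y=u$. Every answer has one refutation.

This query is answered correctly exactly when the rule for $u$ precedes the rules for all its out-neighbors. So the correctly answered vertices induce an acyclic subgraph. Conversely, an acyclic set is answered correctly if its rules come first, in topological order. Thus the errors of any order form a feedback vertex set, and the two minima are equal. □

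**Proof of Theorems 3 and 4:** Take $k$ and $P$ from Assumption 1 with $r=c+2$. The predicate $P$ must be balanced. Otherwise the fraction of ones among the bits $P(x_e)$ would converge in probability to a constant other than $1/2$, which would distinguish them from fair bits.

In each case below we give a theory with $n\le2N+O(1)$ rules and an efficient map from pairs $(e,b)$ to examples. The query depends only on $e$, and a budget depending only on $k$ suffices. We also give constants $\beta_1<\beta_0$ with two properties:

- If $b=P(x_e)$, a successful reviser has error at most $\beta_1$.
- If $b$ is a fair bit, every predictor has error at least $\beta_0$.

These properties yield a distinguisher. Convert the given pairs into examples, and run the reviser on the first $n^c$, enforcing its time bound and that of its predictor. Test the predictor on $N$ further examples. For large $N$, the $N^{c+2}$ pairs suffice. Accept if the test error is below $(\beta_0+\beta_1)/2$. By Hoeffding's inequality, the acceptance probability is at least $1/2-o(1)$ in the first case and $o(1)$ in the second. This contradicts Assumption 1.

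*Theorem 3(a).* Use $\mathrm T_{bit}$ and the query `bits(e,Xs)`. Label it with a uniformly random $a\in P^{-1}(b)$ and the unique refutation of $a$. If $b=P(x_e)$, the order that puts `bit(i,`$x_i$`)` first for every $i$ is correct with probability $2\cdot2^{-k}$. If $b$ is fair, then $a$ is uniform and independent of $e$. Take $\epsilon=2^{-k-1}$, $\beta_1=1-\frac32 2^{-k}$ and $\beta_0=1-2^{-k}$.

In the remaining cases the label is $b$, and we take $\beta_1=0.49$ and $\beta_0=1/2$. It suffices to give a revision whose first answer is $P(x_e)$, and to check that the explanations can be computed from $(e,b)$.

*Theorem 3(b).* Add to $\mathrm T_{bit}$ a fact `p(`$a$`,`$P(a)$`)` for each $a\in\{0,1\}^k$, and the rule

```
val(Is,Y) :- bits(Is,Xs), p(Xs,Y).
```

Under the order from (a), the first answer to `val(e,Y)` is $P(x_e)$. Each answer has $Z=2^{k-1}$ refutations, which can be listed without knowing $x$.

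*Theorem 3(c).* Add further

```
ans(Is,0) :- not(test(Is)).
ans(Is,1).
test(Is) :- val(Is,Y), !, one(Y).
one(1).
```

Under the same order, `test(e)` succeeds exactly when $P(x_e)=1$, so the first answer to `ans(e,Y)` is $P(x_e)$. The only possible refutation of the answer $b$ uses the corresponding `ans` rule.

The same answers result from deleting every fact `bit(i,`$1-x_i$`)`, or from starting without `bit` facts and adding each `bit(i,`$x_i$`)`. This gives the impure add-or-delete entry of Table 2.

*Theorem 4.* Use the theory

```
t(node(i,L,R),Y) :- t(L,Y), t(R,Y).        for i = 1,...,N
t(leaf0,0).  t(leaf0,1).  t(leaf1,1).  t(leaf1,0).
```

For $e=(i_1,\dots,i_k)$, form the complete binary tree of depth $k$ whose internal nodes at the $j$th level carry $i_j$. Reading left as 0 and right as 1, put `leaf0` or `leaf1` at position $a$ according to $P(a)$. The query applies `t` to this term and a variable `Y`. Both $Y=0$ and $Y=1$ are answers, and each has exactly one proof tree, which does not depend on $x$.

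Reverse the antecedents of rule $i$ exactly when $x_i=1$. The first leaf visited is then at position $x_e$, and it binds $Y$ to $P(x_e)$. All remaining subgoals succeed with that binding, so it is the first answer. □ (Theorems 3 and 4)
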